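\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\var}[1]{\lVert #1\rVert_{\mathrm{var}}}
\newcommand{\upvar}[1]{\lVert #1\rVert^{+}_{\mathrm{var}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{A Decoupled Selection Function with Which Standard Simultaneous Move
Monte Carlo Tree Search Converges at Rate $\tilde O(T^{-1/2})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the standard form of Monte Carlo tree search for simultaneous move games, each player runs a separate bandit algorithm in every state. That algorithm sees only its own action and the sampled outcome of the simulation. Hannan consistency of the bandits is known to be insufficient for convergence of this search. We give a selection function for which it converges at the optimal rate, up to logarithmic factors. Consider any finite acyclic zero-sum game with perfect information and simultaneous moves, possibly with chance moves and transpositions. If both players use our function, tuned to the budget $T$ and to the size and remaining depth of the game, then with high probability their empirical frequencies form an $\tilde O(T^{-1/2})$-Nash equilibrium. The exponent $1/2$ does not depend on the depth $D$. The hidden factor, including its logarithmic part, is exponential in $D$. We also show that in games with chance moves and $b$ actions, every decoupled search of this kind has worst-case error $\Omega(\min\{1,\sqrt{b^D/T}\})$. The analysis controls the $2$-variation of the outcomes returned by each subgame, in addition to their mean.
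\end{abstract}

\section{Introduction}

Many adversarial problems proceed in stages in which two players know the current state and choose their actions at the same time. Goofspiel and pursuit-evasion games are common examples. Monte Carlo tree search (MCTS) is widely used to play such games \cite{bosansky16}, and it has recently been combined with learned evaluation functions \cite{becker25}. Its standard version, SM-MCTS, has a very simple structure. Each state holds one bandit algorithm per player. A simulation is played to the end, and its outcome is handed unchanged to every bandit that took part.

The formal study of these algorithms was started by Lis\'y, Kova\v{r}\'ik, Lanctot and Bo\v{s}ansk\'y \cite{lisy13}. They proved eventual convergence to an approximate Nash equilibrium (NE) for a variant that propagates running means. They left two matters open: the standard propagation of sampled outcomes, which was faster in their experiments, and bounds valid in finite time. Kova\v{r}\'ik and Lis\'y later gave a finite time bound for another averaged variant \cite{kovarik15}. It relies on forced exploration, and its exponent of $1/\epsilon$ grows with the depth. For sampled outcomes, they showed that a Hannan consistent selection function can fail. They proved convergence, without a rate, under an additional unbiasedness property that they verified empirically \cite{kovarik20}.

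Rates of order $T^{-1/2}$ are known for related methods. Shah, Xie and Xu obtain one for MCTS without simultaneous moves \cite{shah20}. Outcome sampling CFR \cite{lanctot09} obtains one by reweighting each outcome with the sampling probability of the whole trajectory. V-learning \cite{jin21} replaces outcomes by optimistic value estimates, and its dependence on the depth is polynomial. Independent policy gradient methods do learn from sampled outcomes, but the guarantee in \cite{daskalakis20} needs the players to learn on different time scales and has a much slower rate. We know of no earlier $\tilde O(T^{-1/2})$ guarantee for decoupled bandits that receive only sampled outcomes in multi-stage simultaneous move games.

In this paper, we prove such a guarantee. We define a property of selection functions, called \emph{steadiness}, and construct an adversarial bandit algorithm that has it. Suppose both players use steady selection functions, with learning rates set from the budget $T$, the size of the game and the remaining depth. Then, with high probability, the empirical frequencies of SM-MCTS form an $\tilde O(T^{-1/2})$-NE of the whole game (Theorem~\ref{thm:main}). For the deterministic game trees of \cite{lisy13}, with depth $D$ and at most $b$ actions per player, the error is at most $(CbL)^{12D}/\sqrt T$, where $C$ is an absolute constant and $L$ is a logarithmic term. The theorem also covers chance moves and transpositions, that is, all finite horizon zero-sum Markov games with a terminal utility. In games with chance moves, no decoupled selection function can improve the exponent $1/2$ or avoid a factor exponential in $D$ (Theorem~\ref{thm:lower}).

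The difficulty is that learners in a zero-sum game tend to cycle. The outcomes returned by a subgame then oscillate, and an oscillation can bias the parent even when its mean is zero. A related resonance is studied in \cite{fujimoto24}. We measure oscillation by the $2$-variation and bound its effect with an argument of Young \cite{young36}. Our selection function damps oscillation on all time scales at once. It builds on log-barrier mirror descent \cite{foster16} and on the negative regret terms used to combine bandit algorithms \cite{agarwal17,foster20}. Its use of past iterates is related to negative momentum \cite{gidel19}, fractional gradient flows \cite{li19} and the multipliers of Zames and Falb \cite{zames68}. Bounding the movement of strategies through a nonnegative sum of regrets is an idea from the analysis of optimistic learning \cite{syrgkanis15,anagnostides22}, where it is applied to consecutive iterates.

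\section{Definitions and background}

A game consists of finite sets $\cH$ of inner states and $\cZ$ of terminal states, an initial state $h_0\in\cH$, and a utility $u_1:\cZ\to[0,1]$. Player 2 receives $1-u_1$. In $h\in\cH$ the players simultaneously choose actions $i$ and $j$, and the game moves to $h'$ with probability $P(h'\mid h,i,j)$. Each player has at most $b$ actions in each state, where $b\ge2$. We assume that no play visits a state twice and that every state can be reached.

The \emph{height} $d(h)$ is the largest number of stages in a play that starts in $h$. The \emph{depth} of the game is $D=d(h_0)$. The game is a \emph{tree} if every inner state other than $h_0$ is a possible successor of exactly one triple $(h,i,j)$. For a tree, let $S\ge1$ bound the number of inner successors of a state. For any other game, let $S=|\cH|$. The games of \cite{lisy13} are the trees with deterministic transitions, for which we can take $S=b^2$.

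Subgame values are defined by backward induction. For $z\in\cZ$ put $v^z=u_1(z)$. For $h\in\cH$, let $v^h$ be the value of the matrix game $A^h$ with entries
\[
A^h_{ij}=\sum_{h'}P(h'\mid h,i,j)\,v^{h'} .
\]

A \emph{behavioral strategy} assigns a distribution over a player's actions to every inner state. Write $u^h(br,\sigma_2)$ for the largest expected utility that player 1 can obtain from $h$ against $\sigma_2$. Write $u^h(\sigma_1,br)$ for the smallest expected utility to which player 2 can hold $\sigma_1$. The \emph{exploitabilities} of the two strategies in $h$ are the nonnegative numbers
\[
u^h(br,\sigma_2)-v^h\qquad\text{and}\qquad v^h-u^h(\sigma_1,br).
\]
If their sum in $h_0$ is at most $\epsilon$, then neither player gains more than $\epsilon$ by deviating, and the profile is an $\epsilon$-NE. If this holds in every inner state, the $\epsilon$-NE is \emph{subgame perfect}.

\section{Simultaneous move Monte Carlo tree search}

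A \emph{selection function} with $m$ actions operates in rounds $n=1,2,\dots$. In round $n$ it draws an action $i_n$ from a distribution $p_n$ and receives a reward $x_n\in[0,1]$. We consider only \emph{decoupled} functions. Apart from parameters fixed in advance, such a function sees only its own past actions and rewards. It does not see the opponent's action, the next state, or the statistics of other states.

SM-MCTS keeps one selection function for each inner state and each player. It repeats the following simulation for $t=1,\dots,T$.
\begin{enumerate}
\item Start in $h_0$. In each inner state, let its two selection functions draw their actions independently, and move to the next state. Continue until a terminal state $z$ is reached.
\item Let $X_t=u_1(z)$. In every inner state visited, give the reward $X_t$ to the function of player 1 and the reward $1-X_t$ to the function of player 2.
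\end{enumerate}
The output is the profile $(\hat\sigma_1,\hat\sigma_2)$ of \emph{empirical frequencies}. It plays each action in $h$ in proportion to the number of times that action was selected there, and it plays uniformly in unvisited states. The statistics of a state need only be created at its first visit. The function below starts from the uniform distribution, so play in new states is a uniform rollout.

\subsection{Log-barrier selection with memory}

The selection function LBM has one parameter, the learning rate $\eta\le1/16$. Let $p_n$ be uniform for all integers $n\le1$, and let
\[
\rho_{n,i}=\max_{k\le n}\,1/p_{k,i}
\]
be the largest importance weight that action $i$ has had. After round $n\ge1$, LBM computes
\begin{align}
w_{n,i}&=\eta\,\frac{x_n\mathbf 1\{i_n=i\}}{p_{n,i}}+\frac{\rho_{n,i}-\rho_{n-1,i}}{16},\label{eq:w}\\
\frac1{p_{n+1,i}}&=\sum_{\ell\ge0}\frac{2^{-\ell-1}}{p_{n+1-2^\ell,\,i}}-w_{n,i}+\nu_n.\label{eq:update}
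\end{align}
Here $\nu_n$ is the unique number for which $p_{n+1}$ is a positive probability vector. It exists because the sum of the entries decreases continuously from $\infty$ to $0$ over the admissible values of $\nu_n$. All terms with $2^\ell\ge n$ refer to the uniform distribution, so the series takes $O(\log n)$ operations per action.

The first term of \eqref{eq:w} is the usual importance weighted reward. The second is a bonus for an action whose probability has reached a new low, as in \cite{foster20}. Ordinary log-barrier mirror descent would have $1/p_{n,i}$ in place of the series in \eqref{eq:update}. LBM instead starts from a weighted mean of the iterates $1,2,4,8,\dots$ rounds back.

\section{Formal analysis}

We first state two inequalities satisfied by a single selection function. We then study the two functions in one state, under an assumption on the error in their observations. Finally, we show that the successors of the state produce only errors of the assumed kind, and we conclude by induction. All proofs are in the appendix.

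\subsection{Notation and definitions}

Fix the budget $T$ and a failure probability $\delta\in(0,1)$. Put
\[
L=\log_2\frac{16\,b\,|\cH|\,T}{\delta},\qquad
\Lambda=8\sqrt b\,L^2,\qquad
\kappa=2^{14}b^2S^2L^6,\qquad
K_d=\kappa^{2d}\sqrt T .
\]
The number $L$ is at least $5$, and it exceeds each of $1+\ln(T+1)$, $\ln(b(T+1))$ and $1+\log_2T$.

The \emph{$2$-variation} of a finite sequence $y$ in a Euclidean space is
\[
\var{y}=\max_{k_0<k_1<\dots<k_r}\Big(\sum_{a=1}^r|y_{k_a}-y_{k_{a-1}}|^2\Big)^{1/2}.
\]
This is a seminorm. It does not change when terms of the sequence are repeated, so it does not matter whether time is counted in simulations or in visits to one state. For real sequences, $\upvar{y}$ is defined in the same way from the positive parts of the increments.

For real sequences $f_1,\dots,f_t$ and $E_0,\dots,E_t$, let $f\cdot E$ be the sequence $(f\cdot E)_n=\sum_{s\le n}f_s(E_s-E_{s-1})$, $0\le n\le t$. The next lemma is a discrete borderline case of Young's inequality \cite{young36}.

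\begin{lem}\label{lem:young}
If $t\le T$, then $\var{f\cdot E}\le\big(\max_s|f_s|+L\var f\big)\var E$.
\end{lem}

Consider a selection function whose distributions have full support. Its \emph{estimated regret} against a distribution $u$, and its \emph{movement}, after $N$ rounds are
\[
R_N(u)=\sum_{n=1}^N\Big(\frac{u_{i_n}}{p_{n,i_n}}-1\Big)x_n,
\qquad
\Lambda_N=\var{(\ln p_1,\dots,\ln p_{N+1})}.
\]
Logarithms and reciprocals of vectors are taken entrywise. As before, $\rho_{n,i}$ is the largest of $1/p_{1,i},\dots,1/p_{n,i}$.

\begin{defn}
A selection function with full support and at most $b$ actions is \emph{$\eta$-steady} if, for every history of $N\le T$ rounds and every distribution $u$,
\begin{align}
\eta R_N(u)&\le 2bL^2-\frac{\ip u{\rho_{N+1}}}{32}-\frac{\Lambda_N^2}{16L^2},\label{eq:S1}\\
\eta\,\upvar{(R_0(u),\dots,R_N(u))}&\le bL^2+L\big(\ip u{\rho_{N+1}}+b\big)\Lambda_N.\label{eq:S2}
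\end{align}
\end{defn}

By \eqref{eq:S1}, a steady function has negative estimated regret if its strategy moves a lot on any time scale. By \eqref{eq:S2}, its estimated regret can rise repeatedly only if its strategy moves.

\subsection{A single selection function}

\begin{lem}\label{lem:steady}
If $\eta\le\min\{1/16,\,T^{-1/2}\}$, then LBM is $\eta$-steady.
\end{lem}

Each lag $2^\ell$ in \eqref{eq:update} contributes to the regret a negative term that measures movement over $2^\ell$ rounds. The weights $2^{-\ell-1}$ are large enough for these terms to control the $2$-variation. They are also small enough to cost only a logarithmic factor in the regret. In particular, LBM remains a good algorithm for the adversarial bandit problem.

\begin{cor}\label{cor:regret}
Let $\eta\le1/(64\sqrt{LT})$. Against any adaptive adversary with rewards in $[0,1]$, the external regret of LBM after $T$ rounds is at most $2bL^2/\eta$ with probability at least $1-\delta$.
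\end{cor}

\subsection{Repeated matrix games with errors of bounded variation}

We now turn to a run of SM-MCTS. Under the strategies in force during simulation $s$, let $\pi_s(h)$ be the probability of visiting $h$, and let $U_s(h)$ be the expected utility of player 1 from $h$. The \emph{cumulative excess} of $h$ is
\[
E^h_t=\sum_{s\le t}\pi_s(h)\big(U_s(h)-v^h\big).
\]
It is zero for terminal states.

Fix an inner state $h$. From here on, we index its quantities by simulations. Thus $p_s$ and $q_s$ are the strategies of the two players in $h$ during simulation $s$, and $R_t(u)$ is the estimated regret of player 1 in $h$ after $t$ simulations. Player 1 would like to know how well $u$ performs in the matrix $A^h$. The \emph{observation error} $Y_t(u)$ is defined by
\begin{equation}\label{eq:Y}
\sum_{s\le t}\pi_s(h)\big(u^\top A^hq_s-v^h\big)=R_t(u)+E^h_t-Y_t(u).
\end{equation}
The same definitions apply to player 2, with rewards $1-X_s$, matrix $1-(A^h)^\top$, value $1-v^h$ and excess $-E^h$.

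When a time $t$ is fixed, the variations of $E^h$, $R$ and $Y$ are taken over times $0,\dots,t$, and we write $\rho_i=\max_{s\le t+1}1/p_{s,i}$. The next lemma is deterministic.

\begin{lem}\label{lem:matrix}
Fix $t\le T$, and let both selection functions in $h$ be $\eta$-steady. Suppose that for both players and all distributions $u$,
\begin{equation}\label{eq:small}
\var{Y(u)}\le\frac{\ip u\rho}{64\eta}.
\end{equation}
Then the following hold for player 1, and their counterparts hold for player 2.
\begin{enumerate}
\item[(a)] $\var{(\ln p_1,\dots,\ln p_{t+1})}\le\Lambda$.
\item[(b)] $\var{E^h}\le\kappa/(4\eta)$.
\item[(c)] $\sum_{s\le t}\pi_s(h)\big((A^hq_s)_i-v^h\big)\le\kappa/(2\eta)-\rho_i/(64\eta)$ for every action $i$.
\end{enumerate}
\end{lem}

Part (b) is the property that a state passes to its predecessors. Part (c) says that an action which at some time had very low probability is inferior by a corresponding margin. This margin will compensate for the poor quality of the strategies in rarely visited subgames.

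\subsection{Multi-stage games with simultaneous moves}

In this subsection, both selection functions in every inner state $h$ are $\eta_h$-steady, where
\begin{equation}\label{eq:eta}
\eta_h=\kappa^{1-2d(h)}\,T^{-1/2},\qquad\text{so that}\qquad
1/\eta_h=\kappa K_{d(h)-1}=K_{d(h)}/\kappa .
\end{equation}
By Lemma~\ref{lem:steady}, LBM with these learning rates qualifies. In a fixed game, the rates of different states differ only by polylogarithmic factors in $T$.

Let $I_s(h)$ indicate that simulation $s$ visits $h$. Let $I_s(h,i)$ indicate that, in addition, player 1 selects $i$ there. For each of the sequences
\begin{equation}\label{eq:marts}
I_s(h)X_s,\qquad I_s(h,i)X_s,\qquad I_s(h,i),
\end{equation}
and each of their counterparts for player 2, form a martingale by summing the differences between its terms and their conditional expectations given the earlier simulations. Let $\Omega$ be the event that all these martingales have $2$-variation at most $\sqrt{LT}$.

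\begin{lem}\label{lem:omega}
The event $\Omega$ has probability at least $1-\delta$.
\end{lem}

\begin{lem}\label{lem:error}
Assume $\Omega$, and fix $t\le T$ and $h\in\cH$. Suppose that
\begin{enumerate}
\item[$(B_t)$] in every inner state, $\var{(\ln p_1,\dots,\ln p_t)}\le\Lambda$ and $\var{(\ln q_1,\dots,\ln q_t)}\le\Lambda$.
\end{enumerate}
Suppose also that $\var{E^{h'}}\le K_{d(h)-1}$ for every successor $h'$ of $h$. Then \eqref{eq:small} holds in $h$ with $\eta=\eta_h$.
\end{lem}

Lemma~\ref{lem:error} assumes a bound on the movement up to time $t$, and Lemma~\ref{lem:matrix} returns the same bound up to time $t+1$. An induction on time and height therefore gives the main result.

\begin{thm}\label{thm:main}
Consider a finite acyclic zero-sum game with perfect information and simultaneous moves, of depth $D$. Run SM-MCTS for $T$ simulations, with both players using an $\eta_h$-steady selection function in every state $h$, for example LBM, where $\eta_h$ is given by \eqref{eq:eta}. Then the following hold with probability at least $1-\delta$.
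\begin{enumerate}
\item[(i)] The empirical frequencies form an $\epsilon$-Nash equilibrium with
\[
\epsilon=\frac{2\kappa^{2D}}{\sqrt T}.
\]
\item[(ii)] The mean outcome $\frac1T\sum_tX_t$ is within $\kappa^{2D}/\sqrt T$ of the value of the game.
\item[(iii)] In every inner state $h$, the exploitability of each of $\hat\sigma_1$ and $\hat\sigma_2$ is at most $K_{d(h)}/\mu_h$, where $\mu_h=\sum_{t\le T}\pi_t(h)$.
\end{enumerate}
\end{thm}

Different players and states may use different steady functions. Part (iii) is informative only in states that are visited often enough. Subgame perfection, and convergence without a known budget, follow from two simple changes to the way the search is run.

\begin{cor}\label{cor:variants}
Consider the setting of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] Suppose each simulation starts in a uniformly random inner state, and take $S=|\cH|$. With probability at least $1-\delta$, the output is a subgame perfect $\big(2|\cH|\kappa^{2D}/\sqrt T\big)$-NE.
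\item[(b)] Suppose the search is restarted with $T=2^k$ and $\delta=2^{-k}$ for $k=1,2,\dots$. Almost surely, after $t$ simulations in total, the output of the last completed run is an $O(t^{-1/2}\log^{12D}t)$-NE. The implied constant depends on the game.
\end{enumerate}
\end{cor}

\section{Worst case analysis}

Theorem~\ref{thm:main} has the exponent $1/2$ and a factor exponential in the depth. Neither can be avoided by another choice of decoupled selection functions. The example is a chain, as in \cite{coquelin07}, and the argument is the usual change of measure for bandit problems \cite{auer02}.

\begin{thm}\label{thm:lower}
Fix $b\ge2$, $D\ge1$ and $T\ge1$, and assign any decoupled selection function to each height. There is a tree game with chance moves, $D$ inner states and at most $b$ actions per player in which, after $T$ simulations of SM-MCTS, the expected exploitability of $\hat\sigma_1$ in the initial state is at least
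\[
\frac1{24}\min\Big\{1,\sqrt{b^D/T}\Big\}.
\]
\end{thm}

\section{Conclusion}

Propagating sampled outcomes to decoupled bandits is compatible with the best possible exponent of convergence, at every fixed depth. It suffices to strengthen the usual regret bound to steadiness, and a short modification of log-barrier mirror descent does so. For this selection function, that answers the questions about sampled outcomes and finite time bounds raised in \cite{lisy13}.

The result makes no claim about Exp3 or regret matching. Its constants are far too large to guide the choice of learning rates in practice, and we have not evaluated LBM experimentally. The lower bound uses chance moves, so faster rates may be possible in deterministic games. It remains open whether the power of the logarithm must grow with the depth, and whether the same rate can be reached under imperfect information.

\section*{Appendix}

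\begin{proof}[Proof of Lemma~\ref{lem:young}]
Fix an interval $J=[a,c]$ with integer endpoints $0\le a<c\le t$, and let $e_J$ be the $2$-variation of $E$ on $J$. To points $a=k_0<\dots<k_r=c$ associate the sum
\[
\sum_{l=1}^r f_{k_{l-1}+1}\,(E_{k_l}-E_{k_{l-1}}).
\]
When all integers of $J$ are used, this is the increment of $f\cdot E$ on $J$. Deleting an interior point $k_l$ changes the sum, in absolute value, by
\[
|f_{k_l+1}-f_{k_{l-1}+1}|\;|E_{k_{l+1}}-E_{k_l}|.
\]
By the Cauchy--Schwarz inequality, these $r-1$ numbers add up to at most $\var f\,e_J$. Hence some deletion changes the sum by at most $\var f\,e_J/(r-1)$.

Delete points in this way until only $f_{a+1}(E_c-E_a)$ remains. Since $\sum_{r\le T}1/r\le L$, the increment of $f\cdot E$ on $J$ is at most $(\max|f|+L\var f)\,e_J$ in absolute value. For intervals with disjoint interiors we have $\sum_Je_J^2\le\var E^2$, and the lemma follows.
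\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steady}]
Let $m\le b$ be the number of actions. Fix $u$ and a history of $N\le T$ rounds.

\emph{Step 1: the probabilities are not too small.}
Put
\[
c_{n,i}=p_{n,i}(\rho_{n,i}-\rho_{n-1,i})/16,\qquad c_n=\sum_ic_{n,i}.
\]
If $c_{n,i}>0$, then $p_{n,i}=1/\rho_{n,i}$. Therefore $c_{n,i}\le1/16$, and
\[
z_{n,i}:=p_{n,i}w_{n,i}=\eta x_n\mathbf 1\{i_n=i\}+c_{n,i}\in[0,1/8].
\]
The series in \eqref{eq:update} is at least $1/(2p_{n,i})$, which exceeds $w_{n,i}$. If $\nu_n\ge m$, every entry of $p_{n+1}$ would thus be below $1/m$. So $\nu_n<m$. The series is also at most $\rho_{n,i}$. We conclude that
\begin{equation}\label{eq:rho}
\rho_{n+1,i}\le\rho_{n,i}+m\le2\rho_{n,i}\quad(n\ge0),\qquad \rho_{n,i}\le mn\quad(n\ge1).
\end{equation}
Moreover, $16c_{n,i}=1-\rho_{n-1,i}/\rho_{n,i}\le\ln(\rho_{n,i}/\rho_{n-1,i})$. Hence
\begin{equation}\label{eq:c}
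\sum_{n\le N}c_n\le bL/16 .
\end{equation}

\emph{Step 2: one round.}
Define
\[
\varphi(r)=r-1-\ln r,\qquad B(p,p')=\sum_i\varphi(p_i/p'_i),\qquad F(p)=\sum_i\Big(\frac{u_i}{p_i}+\ln p_i\Big).
\]
Expanding both sides shows that
\begin{equation}\label{eq:three}
\ip{u-p}{1/p'-1/p}=F(p')-F(p)-B(p,p').
\end{equation}
Write $F_n=F(p_n)$, so that $F_n=F_1$ for $n\le1$. Put
\[
H_s=\sum_{\ell:\,2^\ell>s}2^{-\ell-1}\le\frac1{s+1},\qquad
\Psi_n=\sum_{s\ge0}H_s\,(F_{n-s}-F_1),\qquad
\beta_n=\sum_{\ell\ge0}2^{-\ell-1}B(p_{n+1},p_{n+1-2^\ell}).
\]
Then $\Psi_1=0$, and telescoping gives $\Psi_{n+1}-\Psi_n=\sum_\ell2^{-\ell-1}(F_{n+1}-F_{n+1-2^\ell})$. By \eqref{eq:update},
\[
w_{n,i}-\nu_n=\sum_{\ell\ge0}2^{-\ell-1}\Big(\frac1{p_{n+1-2^\ell,\,i}}-\frac1{p_{n+1,i}}\Big).
\]
Take the inner product with $u-p_{n+1}$, whose entries sum to zero, and use \eqref{eq:three}. This gives
\begin{equation}\label{eq:exact}
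\ip{u-p_{n+1}}{w_n}=\Psi_n-\Psi_{n+1}-\beta_n .
\end{equation}

For $0\le y\le1/2$ we have $\sup_{r>0}\{y(r-1)-\varphi(r)\}=-y-\ln(1-y)\le y^2$. Apply this with $y=4z_{n,i}$ and $r=p_{n+1,i}/p_{n,i}$, and sum over $i$:
\begin{equation}\label{eq:stab}
\ip{p_{n+1}-p_n}{w_n}\le\tfrac14B(p_{n+1},p_n)+4\sum_iz_{n,i}^2\le\tfrac12\beta_n+8\eta^2+\tfrac12c_n .
\end{equation}
The last step uses $\beta_n\ge\frac12B(p_{n+1},p_n)$ and $c_{n,i}\le1/16$. By \eqref{eq:w},
\[
\ip{u-p_n}{w_n}=\eta\big(R_n(u)-R_{n-1}(u)\big)+\tfrac1{16}\ip u{\rho_n-\rho_{n-1}}-c_n .
\]
Adding \eqref{eq:exact} and \eqref{eq:stab} therefore yields
\begin{equation}\label{eq:star}
\eta\big(R_n(u)-R_{n-1}(u)\big)+\tfrac1{16}\ip u{\rho_n-\rho_{n-1}}+\tfrac12\beta_n
\le\Psi_n-\Psi_{n+1}+\xi_n ,
\end{equation}
where $\xi_n=8\eta^2+\frac32c_n\ge0$. By \eqref{eq:c} and $\eta^2T\le1$,
\begin{equation}\label{eq:xi}
\frac m{16}+\sum_{n\le N}\xi_n\le\frac b{16}+8+\frac{3bL}{32}\le bL^2 .
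\end{equation}

\emph{Step 3: the terms $\beta_n$ control the movement.}
Let $y_k=\ln p_k$. By \eqref{eq:rho}, the entries of $y_k$ lie in $[-L,0]$ for $k\le N+1$. For $|x|\le L$ we have $\varphi(e^x)\ge x^2/(2+|x|)\ge x^2/(2L)$. Consequently,
\begin{equation}\label{eq:lags}
\sum_{\ell\ge0}2^{-\ell}\sum_{k=2}^{N+1}|y_k-y_{k-2^\ell}|^2\le4L\sum_{n\le N}\beta_n .
\end{equation}

Let $\ell^*=\lfloor\log_2T\rfloor$, and draw $\theta$ uniformly from $\{0,\dots,2^{\ell^*}-1\}$. Call an interval $[k-2^\ell,k]\subseteq[1,N+1]$ a \emph{block} if $\ell\le\ell^*$ and $k\equiv\theta\pmod{2^\ell}$. Each such interval is a block with probability $2^{-\ell}$. So we can fix $\theta$ for which the squared increments of $y$ over all blocks add up to at most the right side of \eqref{eq:lags}.

Every subinterval of $[1,N+1]$ with integer endpoints is the union of the maximal blocks it contains. There are at most two of each length, hence at most $2L$ in all. Subintervals with disjoint interiors use different blocks. The Cauchy--Schwarz inequality now gives
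\begin{equation}\label{eq:move}
\Lambda_N^2\le8L^2\sum_{n\le N}\beta_n .
\end{equation}

\emph{Step 4: proof of \eqref{eq:S1}.}
For $1\le n\le N+1$, \eqref{eq:rho} gives
\[
F_n-F_1\ge-m+\sum_i\ln(mp_{n,i})\ge-m(1+\ln n)\ge-bL .
\]
Only the terms with $s<N$ contribute to $\Psi_1,\dots,\Psi_{N+1}$, and $\sum_{s<N}H_s\le L$. Thus $\Psi_{N+1}\ge-bL^2$. Summing \eqref{eq:star} over $n\le N$, and using $\rho_{0,i}=m$ and \eqref{eq:xi}, we get
\[
\eta R_N(u)+\tfrac1{16}\ip u{\rho_N}+\tfrac12\sum_{n\le N}\beta_n\le2bL^2 .
\]
Together with \eqref{eq:rho} and \eqref{eq:move}, this proves \eqref{eq:S1}.

\emph{Step 5: proof of \eqref{eq:S2}.}
Drop the two nonnegative terms on the left of \eqref{eq:star}, and sum over each interval of a partition. By the triangle inequality and \eqref{eq:xi}, the left side of \eqref{eq:S2} is at most
\[
\var{(\Psi_1,\dots,\Psi_{N+1})}+bL^2 .
\]
The sequence $\Psi$ is a combination of shifts of $F-F_1$ with total weight at most $L$, so $\var\Psi\le L\var{(F_1,\dots,F_{N+1})}$. For $k,k'\le N+1$ we have
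\[
|1/p_{k,i}-1/p_{k',i}|\le\rho_{N+1,i}\,|y_{k,i}-y_{k',i}| .
\]
Therefore $\var F\le\sum_i(u_i\rho_{N+1,i}+1)\Lambda_N$, which proves \eqref{eq:S2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Let $x_{n,i}$ be the reward of action $i$ in round $n$, chosen before $i_n$ is drawn. Fix $i$ and a power of two $r$ with $1\le r\le2b(T+1)$. The terms
\[
\mathbf 1\{1/p_{n,i}\le r\}\;x_{n,i}\Big(1-\frac{\mathbf 1\{i_n=i\}}{p_{n,i}}\Big)
\]
are martingale differences, each with a conditional range of length at most $r$. By the Azuma--Hoeffding inequality, their sum over $n\le T$ exceeds $r\sqrt{LT}$ with probability at most $e^{-2L}$. There are at most $bL$ pairs $(i,r)$, and $bLe^{-2L}\le\delta$.

Outside these events, choose $r\in[\rho_{T+1,i},2\rho_{T+1,i})$, which is possible by \eqref{eq:rho}. Let $e_i$ be the pure strategy $i$. The regret against $i$ is at most $R_T(e_i)+2\rho_{T+1,i}\sqrt{LT}$. Since $2\sqrt{LT}\le1/(32\eta)$, this is at most $2bL^2/\eta$ by \eqref{eq:S1}.
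\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
Let $(p^*,q^*)$ be an equilibrium of $A^h$. Write $R=R(p^*)$, $Y=Y(p^*)$ and $\alpha=\ip{p^*}\rho$. Let $R'$, $Y'$ and $\alpha'$ be the corresponding quantities for player 2 and $q^*$. Let $\lambda$ and $\lambda'$ be the movements of the two players up to time $t+1$.

For $u=p^*$, every term on the left of \eqref{eq:Y} is nonnegative. The same is true for player 2 and $q^*$. Hence the sequences
\begin{equation}\label{eq:mono}
R+E^h-Y\qquad\text{and}\qquad R'-E^h-Y'
\end{equation}
start at zero and are nondecreasing. Adding them and using \eqref{eq:small}, we obtain
\[
\eta(R_t+R'_t)\ge\eta(Y_t+Y'_t)\ge-\frac{\alpha+\alpha'}{64}.
\]
Now add the inequalities \eqref{eq:S1} of the two players. The result is
\[
\frac{\alpha+\alpha'}{64}+\frac{\lambda^2+\lambda'^2}{16L^2}\le4bL^2 .
\]
Thus $\alpha,\alpha'\le256bL^2$ and $\lambda,\lambda'\le\Lambda$. This proves (a).

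By \eqref{eq:mono}, the increment of $-E^h$ on any interval is at most the increment of $R-Y$. So \eqref{eq:S2} and \eqref{eq:small} give
\[
\eta\upvar{-E^h}\le\eta\upvar R+\eta\var Y\le bL^2+257bL^3\Lambda+4bL^2\le258bL^3\Lambda .
\]
The second sequence in \eqref{eq:mono} gives the same bound for $\eta\upvar{E^h}$. Therefore
\[
\eta\var{E^h}\le516bL^3\Lambda=4128\,b^{3/2}L^5\le\kappa/4,
\]
which is (b).

For (c), take $u=e_i$ in \eqref{eq:Y}. By \eqref{eq:S1}, (b) and \eqref{eq:small}, $\eta$ times its right side is at most
\[
2bL^2-\frac{\rho_i}{32}+\frac\kappa4+\frac{\rho_i}{64}\le\frac\kappa2-\frac{\rho_i}{64}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:omega}]
There are at most $2(2b+1)|\cH|\le5b|\cH|$ martingales. The terms in \eqref{eq:marts} lie in $[0,1]$. For each martingale $M$ and each $0\le s<t\le T$, the Azuma--Hoeffding inequality gives $|M_t-M_s|^2\le L(t-s)$, except with probability $2e^{-2L}$. The total failure probability is at most $10b|\cH|T^2e^{-2L}\le\delta$. When all these bounds hold, summing them over a partition gives $\var M^2\le LT$.
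\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
By symmetry it suffices to treat player 1. Write $K=K_{d(h)-1}$, so that $K\ge\sqrt T$. Let $M$ and $M^i$ be the martingales formed from $I_s(h)X_s$ and $I_s(h,i)X_s$.

\emph{Step 1: a formula for $Y$.}
For an inner successor $h'$ of $h$, put
\begin{equation}\label{eq:f}
f^{i,h'}_s=\frac{\pi_s(h)\,p_{s,i}\sum_jq_{s,j}P(h'\mid h,i,j)}{\pi_s(h')}\in[0,1].
\end{equation}
This is the probability that simulation $s$ entered $h'$ from $h$ by action $i$, given that it visits $h'$. The denominator is positive because all strategies have full support.

Strategies do not change during a simulation. The conditional expectation of $I_s(h,i)X_s$ is therefore
\[
\pi_s(h)\,p_{s,i}\sum_{j,h'}q_{s,j}P(h'\mid h,i,j)\,U_s(h')
=\pi_s(h)\,p_{s,i}\,(A^hq_s)_i+\sum_{h'}f^{i,h'}_s\big(E^{h'}_s-E^{h'}_{s-1}\big).
\]
The last sum is over the at most $S$ inner successors of $h$. Define
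\[
G^i=M^i+\sum_{h'}f^{i,h'}\cdot E^{h'} .
\]
Then
\begin{align*}
I_s(h,i)X_s&=\pi_s(h)\,p_{s,i}\,(A^hq_s)_i+G^i_s-G^i_{s-1},\\
\sum_{s\le n}I_s(h)X_s&=M_n+E^h_n+v^h\sum_{s\le n}\pi_s(h).
\end{align*}
Substitute these into $R_n(u)=\sum_{s\le n}\big(\sum_iu_iI_s(h,i)X_s/p_{s,i}-I_s(h)X_s\big)$ and compare with \eqref{eq:Y}. Writing $1/p_i$ for the sequence $(1/p_{s,i})_{s\le t}$, we obtain
\begin{equation}\label{eq:Yformula}
Y(u)=\sum_iu_i\,\big((1/p_i)\cdot G^i\big)-M .
\end{equation}

\emph{Step 2: $\var{f^{i,h'}}\le4S\Lambda$.}
In a tree, $f^{i,h'}$ is identically $0$ or identically $1$. Consider any other game, so that $S=|\cH|\ge D$. If $f^{i,h'}$ is not identically zero, it is always positive.

Let $y_s$ be the vector of the logarithms of all action probabilities, of both players in all states, during simulation $s$. By $(B_t)$, we have $\var{(y_1,\dots,y_t)}^2\le2S\Lambda^2$. The numerator and the denominator of \eqref{eq:f} are sums of probabilities of paths. Each path probability is a constant times a product of at most $2D$ distinct action probabilities. Between times $s$ and $s'$, its logarithm changes by at most $\sqrt{2D}\,|y_s-y_{s'}|$. The same bound then holds for the logarithm of each of the two sums.

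Since $f^{i,h'}\le1$, it follows that
\[
|f^{i,h'}_s-f^{i,h'}_{s'}|\le|\ln f^{i,h'}_s-\ln f^{i,h'}_{s'}|\le2\sqrt{2D}\,|y_s-y_{s'}| .
\]
Hence $\var{f^{i,h'}}\le4\sqrt{DS}\,\Lambda\le4S\Lambda$.

\emph{Step 3: two applications of Lemma~\ref{lem:young}.}
By Step 2, the event $\Omega$ and the assumption on the successors,
\[
\var{G^i}\le\sqrt{LT}+S(1+4LS\Lambda)K\le5S^2L\Lambda K .
\]
The sequence $1/p_i$ is bounded by $\rho_i$, and by $(B_t)$ its $2$-variation is at most $\rho_i\Lambda$. Using \eqref{eq:Yformula} and $\ip u\rho\ge1$, we get
\[
\var{Y(u)}\le\ip u\rho\,(1+L\Lambda)\,5S^2L\Lambda K+\sqrt{LT}
\le6S^2L^2\Lambda^2K\ip u\rho=384\,bS^2L^6K\ip u\rho .
\]
Since $b\ge2$, we have $384bS^2L^6\le\kappa/64$. Since $\kappa K=1/\eta_h$, this proves \eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:omega}, it suffices to prove the three statements on the event $\Omega$.

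\emph{Induction on time and height.}
Statement $(B_1)$ is trivial. Assume $(B_t)$ for some $t\le T$. We show, by induction on $d(h)$, that the conclusions of Lemma~\ref{lem:matrix} hold in every inner state $h$ at time $t$.

Let $h'$ be a successor of $h$. If it is terminal, its excess is zero. Otherwise $d(h')<d(h)$, and conclusion (b) in $h'$ gives
\[
\var{E^{h'}}\le\kappa/(4\eta_{h'})=K_{d(h')}/4\le K_{d(h)-1}.
\]
So Lemma~\ref{lem:error} applies in $h$, and hence Lemma~\ref{lem:matrix} does too. This completes the induction on height.

Conclusion (a), taken in all states, is $(B_{t+1})$. By induction on $t$, the conclusions of Lemma~\ref{lem:matrix} hold in all states at time $T$.

\emph{Statement (ii).}
The initial state is visited in every simulation. Hence
\[
\Big|\sum_tX_t-Tv^{h_0}\Big|\le\sqrt{LT}+|E^{h_0}_T|\le\sqrt{LT}+K_D/4\le K_D .
\]

\emph{Statement (iii).}
By symmetry it suffices to treat $\hat\sigma_2$. Let $g(h)=u^h(br,\hat\sigma_2)-v^h\ge0$, with $g=0$ in terminal states. We prove $\mu_hg(h)\le K_{d(h)}$ by induction on $d=d(h)$.

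Let $i$ be the action of a best response in $h$. Then $g(h)=\sum_j\hat\sigma_2(h,j)\,a_j$, where
\[
a_j=A^h_{ij}-v^h+\sum_{h'}P(h'\mid h,i,j)\,g(h').
\]
Each $a_j$ is the difference of two expected utilities, so $|a_j|\le1$.

Let $n_j$ be the number of times that $j$ was selected in $h$, let $n=\sum_jn_j$, and let $\mu_{h,j}=\sum_s\pi_s(h)q_{s,j}$. On $\Omega$ we have $|n_j-\mu_{h,j}|\le\sqrt{LT}$. The identity $n\hat\sigma_2(h,j)=n_j$ holds even if $n=0$, so
\[
\sum_j|\mu_h\hat\sigma_2(h,j)-\mu_{h,j}|\le|\mu_h-n|+\sum_j|n_j-\mu_{h,j}|\le2b\sqrt{LT}\le K_d/2 .
\]
Thus $\mu_hg(h)\le K_d/2+\sum_j\mu_{h,j}a_j$. By \eqref{eq:f},
\[
\sum_j\mu_{h,j}a_j=\sum_s\pi_s(h)\big((A^hq_s)_i-v^h\big)
+\sum_{h'}g(h')\sum_s\frac{\pi_s(h')f^{i,h'}_s}{p_{s,i}},
\]
where $h'$ ranges over the inner successors of $h$.

By Lemma~\ref{lem:matrix}(c) and \eqref{eq:eta}, the first term is at most $K_d/2-\rho_i\kappa K_{d-1}/64$. By the induction hypothesis, the second term is at most $\rho_i\sum_{h'}\mu_{h'}g(h')\le\rho_iSK_{d-1}$. Since $S\le\kappa/64$, their sum is at most $K_d/2$. Hence $\mu_hg(h)\le K_d$.

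\emph{Statement (i).}
We have $\mu_{h_0}=T$. By (iii), each of the two strategies has exploitability at most $K_D/T=\kappa^{2D}/\sqrt T$ in $h_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variants}]
(a) A random initial state multiplies each path probability by a constant. The argument for general games in Step 2 of the proof of Lemma~\ref{lem:error} is therefore unchanged, and no other part of the proof of statement (iii) refers to the initial state. Now $\mu_h\ge T/|\cH|$ for every $h$, and (iii) gives the claim.

(b) The failure probabilities are summable. By the Borel--Cantelli lemma, almost surely all but finitely many runs satisfy statement (i). After $t\ge2$ simulations, the last completed run has $T\ge t/4$, and its $\kappa$ is $O(\log^6t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Delta=\frac14\min\{1,\sqrt{b^D/T}\}$. For $a\in\{1,\dots,b\}^D$, define a game with inner states $h_1,\dots,h_D$ and initial state $h_1$. In each of them, player 1 has $b$ actions and player 2 has one. In $h_k$, any action other than $a_k$ ends the game with utility $0$ or $1$, each with probability $1/2$. For $k<D$, the action $a_k$ leads to $h_{k+1}$. In $h_D$, the action $a_D$ ends the game with utility $1$ with probability $1/2+\Delta$, and with utility $0$ otherwise. The exploitability of $\hat\sigma_1$ is at least $\Delta(1-\hat\sigma_1(h_1,a_1))$.

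Let $P_a$ be the law of the search in this game. Let $Q_a$ be its law when $\Delta$ is replaced by $0$. Choose $a$ uniformly at random.

Under $Q_a$, the outcome of each simulation is a fresh fair bit, whatever actions are taken. As the selection functions are decoupled, the joint law of the histories in $h_1,\dots,h_k$ depends only on $a_1,\dots,a_{k-1}$. This has two consequences, on average over $a$. First, the expectation of $\hat\sigma_1(h_1,a_1)$ is $1/b\le1/2$. Second, the expected number of selections of $a_k$ in $h_k$ is $1/b$ times the expected number of visits to $h_k$. So $a_D$ is selected in $h_D$ an expected $T/b^D$ times.

The laws $Q_a$ and $P_a$ differ only in the outcomes of those selections. Each such outcome contributes $-\frac12\ln(1-4\Delta^2)\le\frac83\Delta^2$ to the Kullback--Leibler divergence. By the chain rule, the average of $\mathrm{KL}(Q_a\,\|\,P_a)$ is at most $\frac83\Delta^2T/b^D\le1/6$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\sqrt{1/12}<1/3$.

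The average expectation of $\hat\sigma_1(h_1,a_1)$ under $P_a$ is therefore at most $5/6$. For some $a$, the expected exploitability is then at least $\Delta/6$.
\end{proof}

\end{document}
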